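\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\tP}{\tilde{\mathsf{P}}}
\newcommand{\Pct}{\tilde{\mathsf{P}}^{\mathrm{ct}}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Var}{\mathrm{Var}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{One Identity, Three Bounds: The Asymptotic Variance of \\ Metropolis--Hastings-boosted Importance Tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Li, Smith and Zhou on the asymptotic variance of MH-IIT, a sampler that mixes Metropolis--Hastings updates with exact calculation of importance weights.
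After rescaling, the two kinds of update are the same operation: add a number $t$ to the weight and jump with probability $t$.
This description and a standard martingale argument give an exact formula for the asymptotic variance, from which all three parts of the theorem can be read off.
The only limit theorems needed are the ergodic theorem and the martingale central limit theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Importance Tempering with Random Weights}\label{sec:background}

Let $\pi$ be a distribution on a discrete space $\cX$, and suppose that the mean $\pi(f) = \sum_x \pi(x) f(x)$ is wanted.
An importance tempering sampler produces a Markov chain $X_1, X_2, \dots$ together with weights $W_1, W_2, \dots$, and reports
\[
\hat f_T = \frac{\sum_{i=1}^T f(X_i) W_i}{\sum_{i=1}^T W_i}.
\]
For a Metropolis--Hastings (M--H) algorithm, $X_i$ is the $i$-th accepted state and $W_i$ is proportional to the number of attempts needed to leave it \citep{douc2011}.
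Informed importance tempering (IIT) examines every neighbor of $X_i$ and replaces this random weight by its mean \citep{zanella2019, rosenthal2021, zhou2022}.
The MH-IIT sampler of \citet{li2023} chooses between the two at random on each attempt, using the exact calculation with probability $\rho$.

The main theorem of \citet[Theorem 1]{li2023} concerns the asymptotic variance of $\hat f_T$ under MH-IIT.
It places this variance between those of IIT and M--H, exhibits a function for which $\rho$ changes it by at most a factor of two, and bounds it by means of the spectral gap of a rate matrix.
Their proof treats the three assertions with three different tools.
The purpose of this note is to derive all of them from one identity.

\subsection{Paper Overview}

Section~\ref{sec:weights} recalls the sampler and finds the first two moments of its weight.
Section~\ref{sec:variance} states the variance identity and the theorem, and gives an example showing that the bounds are sharp.
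Section~\ref{sec:disc} compares the argument with earlier ones and identifies what is borrowed from them.

The complete proof for finite $\cX$ is in Appendix~\ref{app:proofs}.
The eigenvector argument of \citet{li2023} is written for this case, but they only ask that $\cX$ be discrete, so Appendix~\ref{app:countable} covers countably infinite spaces as well.
No result of their paper is assumed.

\section{Importance Weights of MH-IIT}\label{sec:weights}

\subsection{Algorithm}

Let $\cX$ be finite and $\pi > 0$.
Equip $\cX$ with a connected undirected graph without loops, in which $x$ has neighborhood $\cN_x$ of size $N(x) \geq 1$.
Fix a balancing function bounded by one, that is, $h \colon (0,\infty) \to (0,1]$ with $h(r) = r h(1/r)$.
Put $\alpha(x,y) = h(\pi(y)/\pi(x))$ for $y \in \cN_x$ and $\alpha(x,y) = 0$ otherwise, and define
\[
Z(x) = \sum_{y} \alpha(x,y), \qquad
p(x) = \frac{Z(x)}{N(x)}, \qquad
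\tP(x,y) = \frac{\alpha(x,y)}{Z(x)}, \qquad
\tpi(x) = \frac{\pi(x) Z(x)}{\pi(Z)}.
\]
Here $p(x) \in (0,1]$ is the chance that a uniform proposal from $x$ is accepted.
The balancing property makes $\pi(x)\alpha(x,y)$ symmetric, so the irreducible matrix $\tP$ is $\tpi$-reversible.

Fix $\rho \colon \cX \to [0,1]$.
MH-IIT obtains $(W_i, X_{i+1})$ by running Algorithm~\ref{alg:step} at $x = X_i$ with fresh randomness.
This restates Algorithms 5 and 6 of \citet{li2023}, with their final division by $N(x)$ moved inside the loop.

\begin{algorithm}[h]
\caption{One iteration of MH-IIT at state $x$.}\label{alg:step}
\begin{algorithmic}
\State Start from $W = 0$.
\Repeat
\If{a coin with success probability $\rho(x)$ succeeds} \Comment{IIT round}
\State Add $1/Z(x)$ to $W$ and jump to a state drawn from $\tP(x,\cdot)$.
\Else \Comment{M--H round}
\State Add $1/N(x)$ to $W$, pick $y \in \cN_x$ uniformly, and jump to $y$ with probability $\alpha(x,y)$.
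\EndIf
\Until{a jump has occurred.}
\State Return the weight $W$ and the new state $Y$.
\end{algorithmic}
\end{algorithm}

\subsection{A Common Form for the Two Rounds}

Measure the weight on the scale $R = Z(x) W$.
An IIT round adds $1$ to $R$ and jumps to $y$ with probability $\tP(x,y)$.
An M--H round adds $p(x)$ to $R$ and jumps to $y$ with probability $\alpha(x,y)/N(x) = p(x)\tP(x,y)$.
So let $t$ equal $1$ with probability $\rho(x)$ and $p(x)$ otherwise.
Every round then reads:
\begin{equation}\label{eq:round}
\text{draw $t$, add $t$ to $R$, and with probability $t$ jump according to $\tP(x,\cdot)$.}
\end{equation}
The choice of $\rho$ will matter only through the function
\[
\beta_\rho = \frac{\bbE[t^2]}{\bbE[t]} = \frac{\rho + (1-\rho)p^2}{\rho + (1-\rho)p},
\]
which is a weighted average of $1$ and $p$.
Using the subscripts $0$ and $1$ for $\rho \equiv 0$ and $\rho \equiv 1$, we therefore have
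\begin{equation}\label{eq:beta}
0 < p = \beta_0 \leq \beta_\rho \leq \beta_1 = 1.
\end{equation}

\begin{lemma}\label{lm:weight}
In Algorithm~\ref{alg:step}, $Y$ has law $\tP(x,\cdot)$ and is independent of $R = Z(x)W$.
Moreover, $\bbE[R] = 1$ and $\bbE[R^2] = 2 - \beta_\rho(x)$.
\end{lemma}

\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

\section{Variance Analysis of MH-IIT}\label{sec:variance}

\subsection{Theoretical Results}

The rate matrix in the theorem is $\Pct = \pi(Z)^{-1}\,\mathrm{diag}(Z)\,(\tP - I)$.
Its off-diagonal entries are $\alpha(x,y)/\pi(Z)$, so it is self-adjoint on $L^2(\pi)$.
We write $\Gap(\tP)$ and $\Gap(\Pct)$ for the smallest nonzero eigenvalues of $I - \tP$ and $-\Pct$.

Given $f \colon \cX \to \bbR$ with $\pi(f) = 0$, set
\[
g = \frac{\pi(Z) f}{Z}, \qquad \gamma(f) = \tpi(g^2) = \pi(Z)\,\pi(f^2/Z).
\]
Note that $\tpi(x) g(x) = \pi(x) f(x)$ for every $x$.
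We will use the Poisson equation
\begin{equation}\label{eq:poisson}
u - \tP u = g, \qquad \text{or equivalently} \qquad -\Pct u = f.
\end{equation}
It has a solution, unique up to an additive constant.
Indeed, $I - \tP$ is self-adjoint on $L^2(\tpi)$, its kernel consists of the constants, and $\tpi(g) = \pi(f) = 0$.

\begin{proposition}\label{prop:identity}
Let $u$ solve~\eqref{eq:poisson}.
From any initial distribution, $\sqrt{T}\hat f_T$ converges in law to a centered normal distribution with variance
\begin{equation}\label{eq:identity}
\sigma^2_\rho(f) = 2\pi(uf) - \tpi(\beta_\rho\, g^2).
\end{equation}
\end{proposition}

\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

The first term of~\eqref{eq:identity} does not involve $\rho$, and the subtracted term lies between $0$ and $\gamma(f)$.
This is all that the theorem requires.

\begin{theorem}[Li, Smith and Zhou]\label{th:main}
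For every $\rho \colon \cX \to [0,1]$ and every $f$ with $\pi(f) = 0$, the following hold.
\begin{enumerate}
\item[(i)] $\sigma_1^2(f) \leq \sigma_\rho^2(f) \leq \sigma_0^2(f) \leq \sigma_1^2(f) + \gamma(f)$.
\item[(ii)] If $\Gap(\tP) < 1$, there is a nonzero $f^*$, not depending on $\rho$, with $\pi(f^*) = 0$ and
$\sigma_1^2(f^*) \leq \sigma_\rho^2(f^*) \leq 2\sigma_1^2(f^*)$.
\item[(iii)] $\sigma_\rho^2(f) \leq 2\pi(f^2)/\Gap(\Pct)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

\begin{remark}\label{rmk:sharper}
The original statement assumes $\Gap(\tP) < 1$ throughout, but only (ii) needs it.
For finite $\cX$, our proof gives (ii) with the smaller factor $2/(2 - \Gap(\tP))$ in place of $2$.
\end{remark}

\begin{remark}
An exponential variable with mean one has second moment $2$, which corresponds to $\beta_\rho = 0$ in Lemma~\ref{lm:weight}.
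Thus $2\pi(uf)$ is the variance that exponential weights would give.
This explains why a rate matrix appears in (iii), although we never construct a continuous-time process.
\end{remark}

\subsection{An Example on Regular Graphs}

Let $\pi$ be uniform on a connected regular graph of degree at least two, and let $h(r) = \varepsilon \min\{1,r\}$ with $\varepsilon \in (0,1]$.
Then $p \equiv \varepsilon$, $g = f$ and $\Pct = \tP - I$.
The two gaps have a common value $\delta < 2$, which does not depend on $\varepsilon$.
By~\eqref{eq:identity}, every centered $f$ satisfies
\[
\sigma_0^2(f) = \sigma_1^2(f) + (1-\varepsilon)\pi(f^2), \qquad
\sigma_1^2(f) \leq (2/\delta - 1)\pi(f^2),
\]
with equality in the second relation when $(I - \tP)f = \delta f$.
Hence the minimum of $\sigma_0^2(f)/\sigma_1^2(f)$ over nonzero centered $f$ is $(2 - \varepsilon\delta)/(2-\delta)$.

Letting $\varepsilon \downarrow 0$ shows that the coefficient of $\gamma(f)$ in (i), the constant in (iii) and the factor in Remark~\ref{rmk:sharper} are all best possible.
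On the complete graph with $n \geq 3$ vertices, $\delta = n/(n-1)$ and the minimum ratio exceeds $2$ when $\varepsilon < 2/n$.
So (ii) can fail without its hypothesis on the gap.

\section{Discussion}\label{sec:disc}

The only earlier proof of Theorem~\ref{th:main} that we know is the one in \citet{li2023}.
It finds the mean and variance of the weight by summing series over the number of rounds and the type of the last round (their Lemma 4).
Part (i) then comes from a comparison theorem for weight distributions (Theorem B.1).
Part (ii) also uses the spectral formula for the asymptotic variance of a reversible chain (Proposition B.1).
Part (iii) passes to exponential weights, embeds the sampler in continuous time, and quotes a variance bound for continuous-time chains (Proposition B.2).
The central limit theorem is quoted separately.
Here, \eqref{eq:round} replaces the series by two linear equations.
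The second moment of one martingale increment replaces the comparison theorem, the spectral formula, the embedding and the continuous-time bound, and the same martingale supplies the central limit theorem.

Several ingredients are classical.
Building a martingale from the Poisson equation is the method of \citet{gordin1978}; see \citet[Section 5.3]{roberts2004} for an exposition.
\citet{glynn2004} use martingales to compute variance constants for semi-Markov processes.
Proposition~\ref{prop:identity} is an application of this method, for which we claim no novelty.
Our contribution is the description~\eqref{eq:round} of MH-IIT and the resulting form~\eqref{eq:identity} of the variance, which contains the three bounds at once.

The two extreme choices of $\rho$ have been studied before.
For $\rho \equiv 0$, Lemma~\ref{lm:weight} is contained in \citet[Lemma 1]{douc2011}.
An exact relation between the asymptotic variances of an M--H chain and its jump chain is due to \citet[Proposition 2]{doucet2015} and was completed by \citet{deligiannidis2018}; it is the closest precedent for~\eqref{eq:identity}.
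For $\rho \equiv 1$, part (iii) is Lemma 2 of \citet{zhou2022}, which extends a bound that \citet{zanella2019} derived from a variational formula.
Finally, the splitting of the asymptotic variance into an exact-weight term and a noise term appears in \citet[Theorem 1]{douc2011}, \citet{vihola2020} and \citet{andral2024}, the last of which also works with a Poisson equation.
One could assemble Theorem~\ref{th:main} from such results and a calculation of $\Var(W)$, but the direct argument needs none of them.

One limitation of the original analysis remains.
We use the independence of $W_i$ and $X_{i+1}$ given $X_i$.
In the multiple-try sampler of \citet{li2023}, both are generated from the same random candidate set, so~\eqref{eq:identity} does not apply to it.

\appendix
\bigskip
\begin{center}
{\LARGE Appendices}
\end{center}

\section{Proofs for Sections~\ref{sec:weights} and~\ref{sec:variance}}\label{app:proofs}

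We quote two textbook results.
First, a stationary irreducible Markov chain on a countable set is ergodic, and time averages of an integrable function along it converge almost surely to the mean.
Second, if $(\xi_i)_{i \geq 1}$ is a stationary ergodic martingale difference sequence with $\bbE[\xi_1^2] < \infty$, then $T^{-1/2}\sum_{i=1}^T \xi_i$ converges in law to a centered normal distribution with variance $\bbE[\xi_1^2]$ \citep{billingsley1961, ibragimov1963}.

\begin{proof}[Proof of Lemma~\ref{lm:weight}]
By~\eqref{eq:round}, $Y$ has law $\tP(x,\cdot)$ conditionally on the number of rounds and their values of $t$, and these determine $R$.
This proves the first claim.

The number of rounds is geometric and is at least $R$, so $R$ has finite moments.
Let $t$ be the value drawn in the first round, and let $B$ be the indicator that this round does not jump, so that $\bbP(B = 1 \mid t) = 1 - t$.
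Then $R$ has the law of $t + BR'$, where $R'$ is a copy of $R$ independent of $(t,B)$.
Therefore
\begin{align*}
\bbE[R] &= \bbE[t] + (1 - \bbE[t])\,\bbE[R], \\
\bbE[R^2] &= \bbE[t^2] + 2\,\bbE[t(1-t)]\,\bbE[R] + (1 - \bbE[t])\,\bbE[R^2].
\end{align*}
Since $\bbE[t] > 0$, we get $\bbE[R] = 1$ and then $\bbE[R^2] = 2 - \bbE[t^2]/\bbE[t]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
First let $X_1 \sim \tpi$.
By Lemma~\ref{lm:weight}, the pairs $(X_i, W_i)$ form a stationary irreducible Markov chain on the countable set of their possible values.
Define
\[
R_i = Z(X_i) W_i, \qquad \Delta_i = u(X_i) - u(X_{i+1}), \qquad \xi_i = g(X_i) R_i - \Delta_i.
\]
Condition on $X_1, W_1, \dots, X_{i-1}, W_{i-1}, X_i$.
By Lemma~\ref{lm:weight} and~\eqref{eq:poisson}, $g(X_i)R_i$ and $\Delta_i$ are then independent and have the same mean $g(X_i)$.
Hence $(\xi_i)$ is a stationary ergodic martingale difference sequence, and
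\[
\bbE[\xi_1^2] = \tpi\bigl((2 - \beta_\rho) g^2\bigr) - 2\tpi(g^2) + \bbE[\Delta_1^2]
= \bbE[\Delta_1^2] - \tpi(\beta_\rho\, g^2).
\]
By stationarity, $\bbE[\Delta_1^2] = 2\tpi(u^2) - 2\tpi(u\,\tP u) = 2\tpi(ug) = 2\pi(uf)$.
So $\bbE[\xi_1^2]$ equals the right-hand side of~\eqref{eq:identity}.

The $\Delta_i$ telescope, which gives
\begin{equation}\label{eq:sum}
S_T := \pi(Z)\sum_{i=1}^T f(X_i) W_i = \sum_{i=1}^T g(X_i) R_i = \sum_{i=1}^T \xi_i + u(X_1) - u(X_{T+1}).
\end{equation}
The last two terms are bounded in $L^2$, so $S_T/\sqrt{T}$ is asymptotically normal with mean zero and variance $\bbE[\xi_1^2]$.
Also $\pi(Z)\,T^{-1}\sum_{i=1}^T W_i \to \pi(Z)\,\tpi(1/Z) = 1$ almost surely.
The ratio of these two quantities is $\sqrt{T}\hat f_T$, and the claim follows.

To start from a given state, restart the stationary sampler at the time $\tau < \infty$ of its first visit there.
On $\{\tau \leq k\}$, this alters $S_T$ only through terms with indices in $\{1, \dots, k\} \cup \{T+1, \dots, T+k\}$.
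By stationarity, the change is bounded in probability, and it vanishes after division by $\sqrt{T}$.
The almost sure limit of the average weight is unaffected.
Averaging over the initial state completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) Substituting~\eqref{eq:beta} into~\eqref{eq:identity} gives
\begin{equation}\label{eq:chain}
\sigma_1^2(f) \leq \sigma_\rho^2(f) \leq \sigma_0^2(f) \leq 2\pi(uf) = \sigma_1^2(f) + \gamma(f).
\end{equation}

(ii) Let $\delta = \Gap(\tP) \in (0,1)$, choose $u \neq 0$ with $u - \tP u = \delta u$, and put $f^* = -\Pct u$.
The corresponding $g$ is $\delta u$, so $f^* \neq 0$, $\pi(f^*) = \tpi(u - \tP u) = 0$ and $\gamma(f^*) = \delta\,\tpi(ug) = \delta\,\pi(uf^*)$.
By~\eqref{eq:chain}, $\sigma_1^2(f^*) = (2-\delta)\pi(uf^*)$ and
\[
\sigma_1^2(f^*) \leq \sigma_\rho^2(f^*) \leq 2\pi(uf^*) = \frac{2}{2-\delta}\,\sigma_1^2(f^*) \leq 2\sigma_1^2(f^*).
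\]

(iii) On the centered functions in $L^2(\pi)$, the self-adjoint operator $-\Pct$ has an inverse of norm $1/\Gap(\Pct)$.
Taking $u = (-\Pct)^{-1} f$ gives $\pi(uf) \leq \pi(f^2)/\Gap(\Pct)$.
Now apply~\eqref{eq:chain}.
\end{proof}

\section{Countably Infinite State Spaces}\label{app:countable}

Let $\cX$ be countably infinite and, as in Section 5.1 of \citet{li2023}, let the neighborhoods have a maximum size $N_{\max}$.
Then $Z \leq N_{\max}$, so $\tpi$ is well defined, $L^2(\pi) \subseteq L^2(\tpi)$, and $\Pct$ is a bounded self-adjoint operator on $L^2(\pi)$.
The two gaps are now the infima of the spectra of $I - \tP$ and $-\Pct$ on the centered functions in $L^2(\tpi)$ and $L^2(\pi)$, respectively.

Asymptotic variances can now be infinite.
We use the second-moment expression for them from Section B.2 of that paper: for $f \in L^1(\pi)$ with $\pi(f) = 0$, and with $X_1 \sim \tpi$,
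\[
\sigma_\rho^2(f) = \limsup_{T \to \infty} T^{-1}\,\bbE[S_T^2] \in [0,\infty].
\]
Lemma~\ref{lm:weight} is unchanged.
Whenever~\eqref{eq:poisson} has a solution $u \in L^2(\tpi)$, the proof of Proposition~\ref{prop:identity} applies word for word.
In that case~\eqref{eq:sum} and the orthogonality of the $\xi_i$ give $T^{-1}\bbE[S_T^2] \to \bbE[\xi_1^2]$, so the two meanings of $\sigma_\rho^2(f)$ agree and~\eqref{eq:chain} holds.

\begin{proof}[Proof of Theorem~\ref{th:main} for countably infinite $\cX$]
(i) A solution of~\eqref{eq:poisson} in $L^2(\tpi)$ may not exist, so we condition on the states, as in \citet{douc2011} and \citet{li2023}.
Given the whole path $(X_i)$, the $R_i$ are independent with mean $1$ and variance $1 - \beta_\rho(X_i)$.
Thus, in $[0,\infty]$,
\[
\bbE[S_T^2] = \bbE\Bigl[\Bigl(\sum_{i=1}^T g(X_i)\Bigr)^2\Bigr] + T\,\tpi\bigl((1-\beta_\rho) g^2\bigr).
\]
Hence $\sigma_\rho^2(f) = \sigma_1^2(f) + \tpi((1-\beta_\rho)g^2)$, and (i) follows from~\eqref{eq:beta}.

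(ii) Let $A$ be the restriction of $I - \tP$ to the centered functions in $L^2(\tpi)$.
Its spectrum meets $[0,1)$ by hypothesis.
Zero is not an eigenvalue, because $2\tpi(v\,Av) = \bbE[(v(X_1) - v(X_2))^2]$ vanishes only for constant $v$.
So the spectral subspace of $A$ for the interval $(0,1)$ contains some $u \neq 0$.
Put $g = Au$ and $f^* = Zg/\pi(Z)$, which is a nonzero centered element of $L^2(\pi)$.
Since $A^2 \leq A$ on that subspace, $\gamma(f^*) = \tpi(u\,A^2 u) \leq \tpi(u\,Au) = \pi(uf^*)$.
By~\eqref{eq:chain},
\[
\pi(uf^*) \leq \sigma_1^2(f^*) \leq \sigma_\rho^2(f^*) \leq 2\pi(uf^*) < \infty,
\]
which gives (ii).

(iii) If $\Gap(\Pct) = 0$ or $\pi(f^2) = \infty$, the bound is read as $+\infty$.
Otherwise $u = (-\Pct)^{-1} f$ belongs to $L^2(\pi) \subseteq L^2(\tpi)$, and the proof in Appendix~\ref{app:proofs} applies.
\end{proof}

\end{document}
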